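\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\Bb}{\bar{\mathbf{B}}}
\newcommand{\zb}{\bar{\zeta}}
\newcommand{\Ib}{\bar{\mathcal{I}}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\Mb}{M_{\mathrm{b}}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\DeclareMathOperator{\Tp}{Tp}

\title{A short proof of sufficient conditions for data-driven\\
input-to-state stabilization of polynomial systems}
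\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For input-affine polynomial systems with known monomials, unknown coefficients
and data affected by bounded noise, Chen, Bisoffi and De Persis gave four
sum-of-squares conditions under which a feedback is input-to-state stabilizing
for every model in an ellipsoid computed from the data. We prove these four
theorems, with unchanged hypotheses and conclusions, by a shorter argument.
The matrix in each condition is evaluated on one vector, and the resulting
number is the left side of the dissipation inequality plus a nonnegative
term. An evaluation of the same kind places the actual system in the
ellipsoid, and a two-case argument along solutions yields the stability
estimate. No Schur complement, matrix Young inequality, parametrization of the
ellipsoid or comparison principle is needed.
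\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), introduced by Sontag \cite{sontag89}, bounds
the state of a nonlinear system by a fading term in the initial condition plus
a term in the amplitude of the disturbance. It is usually certified by a
Lyapunov function that satisfies a dissipation inequality \cite{sontagwang95}.
If the system is known only through noisy measurements, this inequality has to
hold at once for all models that explain the measurements.

For polynomial systems, Chen, Bisoffi and De Persis \cite{chen24} enclose these
models in a matrix ellipsoid and give sum-of-squares (SOS) programs whose
solutions certify ISS over the whole ellipsoid. Their main result consists of
four theorems: a biconvex and a convex program, each for actuator and for
process disturbances. The proofs start from the dissipation inequality,
parametrize the ellipsoid by contractions, eliminate the contraction with a
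matrix Young inequality, and reach the program through a Schur complement.

Such a derivation shows how to find the programs. Here we ask how little is
needed to prove that they are correct. It turns out that the unknown model need
not be eliminated at all: it can be placed in a test vector.

\subsection*{Contribution}

We prove \cite[Theorems~4.1, 4.3, 4.5 and 4.6]{chen24} at full strength. As in
that paper, the monomials and a noise bound are known, the program defining the
ellipsoid is feasible, and a solution of the relevant SOS program is given; in
the convex case, a function $b$ built from that solution must also be positive
definite and radially unbounded. The proof consists of three evaluations of
quadratic forms (Lemma~\ref{lem:inclusion}, Theorems~\ref{thm:biconvex}
and~\ref{thm:convex}) and a direct estimate along solutions
(Lemma~\ref{lem:iss}). Both disturbance types are covered by the same
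computation. The results that \cite{chen24} imports are either avoided or
proved here, so that we rely only on linear algebra, calculus, and existence
and continuation of solutions of differential equations.

\subsection*{Related work}

The closest work is \cite{chen24}, which contains the only proof of the four
theorems known to us. Its method comes from \cite{bisoffi22,chen23}, its
ellipsoid from \cite{bisoffi21}, and its parametrization of controller and
Lyapunov function from \cite{prajna04,guo22}. Later papers treat different
conditions for polynomial systems: \cite{huang25a,huang25b} obtain asymptotic
stabilization through a specialized S-lemma, \cite{zaker24} considers
incremental ISS, and \cite{zaker26} considers infinite networks.

Our ingredients are classical. Evaluating a matrix inequality on a vector that
contains the uncertainty is the elementary direction of the S-procedure
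\cite[\S2.6.3]{boyd94}, whose matrix version is applied to noisy data in
\cite{vanwaarde22}. The implication in Lemma~\ref{lem:iss} is due to Sontag
\cite{sontag89,sontagwang95}. Our proof of it combines two familiar ideas,
namely that $V$ decreases outside a compact set and that integrating the
dissipation inequality bounds the time needed to reach that set; for the
latter see, e.g., \cite{mironchenko18}. The comparison functions are built as
for \cite[Lemma~4.3]{khalil02}. What we add is the choice of test vectors for
the programs of \cite{chen24} and the resulting short proof.

\subsection*{Structure}

Section~\ref{sec:pre} contains notation and the Lyapunov estimate.
Section~\ref{sec:problem} describes the data and the ellipsoid. The theorems
are proved in Section~\ref{sec:main} and illustrated in
Section~\ref{sec:example}. Section~\ref{sec:discussion} compares the two proofs
and Section~\ref{sec:conclusion} concludes.

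\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm, and $(y_1,\dots,y_l)$ for the column obtained by stacking
$y_1,\dots,y_l$. For square $S$, we set $\Tp(S):=S+S^\top$ and
\[
S[y]:=y^\top Sy .
\]
A block $\star$ is determined by symmetry. A polynomial matrix is SOS if it
equals $R^\top R$ for a polynomial matrix $R$; it is then positive semidefinite
at every point. We call a function $\R^n\to\R$ \emph{proper} if it is
continuous, zero at the origin, positive elsewhere, and radially unbounded.

\subsection{Auxiliary results}

Class $\mathcal K$ consists of the continuous, strictly increasing functions on
$[0,\infty)$ that vanish at $0$, and class $\Kinf$ of the unbounded ones among
them. In particular, a nonzero polynomial with nonnegative coefficients and no
constant term is of class $\Kinf$. A continuous $\beta(r,t)$ is of class
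$\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero as
$t\to\infty$. Consider
\begin{equation}\label{eq:general}
\dot x=F(x,v),\qquad x\in\R^n,\quad v\in\R^p,
\end{equation}
with $F$ locally Lipschitz. Inputs are piecewise continuous and bounded, and
$\|v\|_\infty:=\sup_{t\ge0}|v(t)|$.

\begin{definition}[\cite{sontag89}]
We call \eqref{eq:general} ISS if, for some $\beta$ of class $\mathcal{KL}$ and
$\gamma$ of class $\mathcal K$, all its solutions exist on $[0,\infty)$ and
obey $|x(t)|\le\beta(|x(0)|,t)+\gamma(\|v\|_\infty)$.
\end{definition}

The next lemma takes us from a dissipation inequality to ISS.

\begin{lemma}\label{lem:iss}
Let $V$ and $a$ be proper, $V$ continuously differentiable, and $\sigma$ of
class $\Kinf$. Suppose that
\begin{equation}\label{eq:dissip}
\langle\nabla V(x),F(x,v)\rangle\le-a(x)+\sigma(|v|)\qquad\forall x,v .
\end{equation}
Then there are $\alo,\ahi$ of class $\Kinf$ with
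\begin{equation}\label{eq:bounds}
\alo(|x|)\le V(x)\le\ahi(|x|),\qquad \alo(|x|)\le a(x)\qquad\forall x .
\end{equation}
For any such pair and $\kappa:=\alo^{-1}\circ\ahi\circ\alo^{-1}$, all solutions
of \eqref{eq:general} satisfy
\begin{equation}\label{eq:estimate}
|x(t)|\le\kappa\Big(\frac{V(x(0))}{1+t}+\sigma(\|v\|_\infty)\Big)
\qquad\forall t\ge0,
\end{equation}
and \eqref{eq:general} is ISS.
\end{lemma}

\begin{proof}
For \eqref{eq:bounds}, take
\[
\alo(r):=\frac r{1+r}\,\min_{|x|\ge r}\min\{V(x),a(x)\},\qquad
\ahi(r):=r+\max_{|x|\le r}V(x).
\]
Since $V$ and $a$ are proper, both extrema are continuous, nondecreasing and
unbounded in $r$, and vanish only at $r=0$. The factor $r/(1+r)$ and the
summand $r$ make the growth strict.

Fix a solution and a time $t$ at which it exists. Put $\theta:=V(x(0))/(1+t)$
and $c:=\theta+\sigma(\|v\|_\infty)$. By \eqref{eq:dissip}, $V$ has derivative
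at most $-\theta$ along the solution while $a>c$. If $a>c$ throughout $[0,t]$,
then
\[
V(x(t))\le V(x(0))-t\theta=\theta\le c\le\ahi(\alo^{-1}(c)),
\]
because $\alo\le\ahi$. Otherwise, let $s$ be the last time in $[0,t]$ with
$a(x(s))\le c$. Then $|x(s)|\le\alo^{-1}(c)$ and
\[
V(x(t))\le V(x(s))\le\ahi(\alo^{-1}(c)).
\]
Either way, $|x(t)|\le\kappa(c)$. The solution is thus bounded, so it exists
for all $t\ge0$ and satisfies \eqref{eq:estimate}. As
$\kappa(r_1+r_2)\le\kappa(2r_1)+\kappa(2r_2)$, ISS holds with
$\beta(r,t):=\kappa(2\ahi(r)/(1+t))$ and $\gamma(r):=\kappa(2\sigma(r))$.
\end{proof}

\section{Problem formulation and motivation}\label{sec:problem}

The setting is that of \cite{chen24}. The plant has state $x\in\R^n$ and input
$u\in\R^m$.

\begin{assumption}\label{as:sys}
The plant is $\dot x=A_\star Z(x)+B_\star W(x)u$. The constant matrices
$A_\star$, $B_\star$ are unknown, whereas $Z\colon\R^n\to\R^N$ and
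$W\colon\R^n\to\R^{M\times m}$ are known, have monomial entries, and $Z(0)=0$.
\end{assumption}

\subsection{Data-driven representation with noisy data}

Samples $(u_i,x_i,\dot x_i)$, $i=0,\dots,T-1$, of input, state and state
derivative are available. Set $\phi_i:=(Z(x_i),W(x_i)u_i)$.

\begin{assumption}\label{as:noise}
For a known $\delta>0$ and each $i$, we have
$\dot x_i=[A_\star\ B_\star]\phi_i+d_i$ with $|d_i|^2\le\delta$.
\end{assumption}

We write a candidate model as $[A\ B]=\zeta^\top$. The models consistent with
the data form the set
\[
\mathcal I:=\{\zeta^\top:\ |\dot x_i-\zeta^\top\phi_i|^2\le\delta
\text{ for } i=0,\dots,T-1\},
\]
which contains $[A_\star\ B_\star]$ by Assumption~\ref{as:noise}.

\subsection{Overapproximation of the set of consistent matrices}

With $\mathbf C_i:=\dot x_i\dot x_i^\top-\delta I$,
$\mathbf B_i:=-\phi_i\dot x_i^\top$ and $\mathbf A_i:=\phi_i\phi_i^\top$,
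consider the constraints
\begin{equation}\label{eq:lmi}
\Ab\succ0,\quad \tau_0,\dots,\tau_{T-1}\ge0,\quad
M_0:=\bmat{-I-\sum_i\tau_i\mathbf C_i&\star&\star\\
\Bb-\sum_i\tau_i\mathbf B_i&\Ab-\sum_i\tau_i\mathbf A_i&\star\\
\Bb&0&-\Ab}\preceq0 .
\end{equation}
In \cite{chen24}, $\det\Ab$ is maximized subject to \eqref{eq:lmi}; any
feasible point will do for us. Given one, define $\zb:=-\Ab^{-1}\Bb$ and, for
$g\in\R^n$,
\begin{equation}\label{eq:ellipsoid}
q_\zeta(g):=|g|^2-\Ab[(\zeta-\zb)g],\qquad
\Ib:=\{\zeta^\top:\ q_\zeta(g)\ge0\text{ for all }g\}.
\end{equation}
Equivalently, $\zeta^\top\in\Ib$ when
$\Bb^\top\Ab^{-1}\Bb+\Bb^\top\zeta+\zeta^\top\Bb+\zeta^\top\Ab\zeta\preceq I$,
so $\Ib$ is the ellipsoid of \cite[\S3.2]{chen24}. The matrix
$\bar{\mathbf Q}$ of that paper is by definition the identity, and we omit it.
The next inclusion is from \cite[\S5.1]{bisoffi21}.

\begin{lemma}\label{lem:inclusion}
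If \eqref{eq:lmi} holds, then $\mathcal I\subseteq\Ib$.
\end{lemma}

\begin{proof}
Let $\zeta^\top\in\mathcal I$ and $g\in\R^n$. Using $\Bb=-\Ab\zb$,
\[
0\ge M_0[(g,\zeta g,-\zb g)]
=-q_\zeta(g)+\sum_i\tau_i\Big(\delta|g|^2
-\langle g,\dot x_i-\zeta^\top\phi_i\rangle^2\Big).
\]
Each summand is nonnegative by the Cauchy--Schwarz inequality. Hence
$q_\zeta(g)\ge0$.
\end{proof}

\subsection{Motivation}

Fix $E\in\R^{m\times p}$ and $D\in\R^{n\times p}$. For a feedback $k$ and a
disturbance $v\in\R^p$, the closed loop of the model $\zeta^\top$ is
\begin{equation}\label{eq:loop}
\dot x=F_\zeta(x,v):=\zeta^\top\phi(x,v)+Dv,\qquad
\phi(x,v):=\bmat{Z(x)\\W(x)(k(x)+Ev)} .
\end{equation}
The choice $(E,D)=(I_m,0)$ describes actuator disturbances, and
$(E,D)=(0,I_n)$ describes process disturbances.

\begin{problem}\label{prob}
From a solution of one of the SOS programs of \cite{chen24}, obtain $V$, $a$
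and $\sigma$ as in Lemma~\ref{lem:iss} such that \eqref{eq:dissip} holds with
$F=F_\zeta$ for every $\zeta^\top\in\Ib$.
\end{problem}

Throughout, $\Delta:=\zeta-\zb$. If $g$ is a multiple of $\nabla V(x)$, the
unknown part of $\langle\nabla V,F_\zeta\rangle$ is a multiple of
$(\Delta g)^\top\phi$, and $\Delta g$ is exactly the vector that
\eqref{eq:ellipsoid} bounds. The matrices in the programs carry $\phi$ in their
last block row. This suggests putting $\Delta g$, suitably scaled, in the last
block of a test vector.

\section{Main results}\label{sec:main}

We solve Problem~\ref{prob} first for the biconvex and then for the convex
programs. Arguments of functions are dropped where no confusion can arise.

\subsection{ISS from the biconvex programs}

The next result is \cite[Theorem~4.1]{chen24} for $(E,D)=(I_m,0)$ and
\cite[Theorem~4.3]{chen24} for $(E,D)=(0,I_n)$.

\begin{theorem}\label{thm:biconvex}
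Let Assumptions~\ref{as:sys}--\ref{as:noise} and \eqref{eq:lmi} hold. Take
$\mu>0$, a polynomial feedback $k$ with $k(0)=0$, and polynomials $V(x)$,
$\lambda(x,v)$, $\alpha_1(r),\dots,\alpha_4(r)$ such that
\begin{subequations}
\begin{align}
&\alpha_i(r)=\sum_{j=1}^{N_i}c_{ij}r^{2j},\quad c_{ij}\ge0,\quad
\sum_{j=1}^{N_i}c_{ij}\ge\mu\qquad(i=1,\dots,4),\label{eq:b1}\\
&V(x)-\alpha_1(|x|),\quad\alpha_2(|x|)-V(x),\quad\lambda(x,v)-\mu,\quad
-\Mb(x,v)\quad\text{are SOS},\label{eq:b2}
\end{align}
\end{subequations}
where
\[
\Mb:=\bmat{\alpha_3(|x|)-\alpha_4(|v|)+\nabla V^\top(\zb^\top\phi+Dv)&\star&\star\\
\nabla V&-2\lambda I&\star\\
\lambda\Ab^{-1/2}\phi&0&-2\lambda I}.
\]
Then \eqref{eq:loop} is ISS for each $\zeta^\top\in\Ib$. This includes
$\zeta^\top=[A_\star\ B_\star]$.
\end{theorem}

\begin{proof}
Fix $\zeta^\top\in\Ib$, $x$ and $v$. Since $\lambda\ge\mu>0$, we can put
$g:=\nabla V/(2\lambda)$. Collecting terms by block row of the lower triangle,
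\begin{align*}
0\ge\Mb[(1,g,\Ab^{1/2}\Delta g)]
&=\alpha_3(|x|)-\alpha_4(|v|)+\nabla V^\top(\zb^\top\phi+Dv)\\
&\quad+4\lambda|g|^2-2\lambda|g|^2\\
&\quad+\nabla V^\top\Delta^\top\phi-2\lambda\Ab[\Delta g]\\
&=\langle\nabla V,F_\zeta\rangle+\alpha_3(|x|)-\alpha_4(|v|)
+2\lambda q_\zeta(g).
\end{align*}
As $q_\zeta(g)\ge0$, this gives \eqref{eq:dissip} with $a(x):=\alpha_3(|x|)$
and $\sigma:=\alpha_4$. The $\alpha_i$ are of class $\Kinf$ by \eqref{eq:b1},
so $a$ is proper, and so is $V$ by \eqref{eq:b2}. Lemma~\ref{lem:iss} gives
ISS, and $[A_\star\ B_\star]\in\Ib$ by Lemma~\ref{lem:inclusion}.
\end{proof}

\subsection{ISS from the convex programs}

The convex programs use a second vector of polynomials.

\begin{assumption}\label{as:zhat}
We have $Z=H\hat Z$ for a polynomial matrix $H$ and a polynomial vector
$\hat Z$ such that $x\mapsto|\hat Z(x)|$ is proper.
\end{assumption}

For a constant matrix $P$ and a polynomial matrix $Y(x)$, abbreviate
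\[
J:=\frac{\partial\hat Z}{\partial x},\qquad
\Phi:=\bmat{HP\\WY},\qquad\Psi:=\bmat{0\\WE}.
\]
The next result is \cite[Theorem~4.5]{chen24} for $(E,D)=(I_m,0)$ and
\cite[Theorem~4.6]{chen24} for $(E,D)=(0,I_n)$.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:sys}--\ref{as:zhat} and \eqref{eq:lmi} hold. Take
$\varepsilon,\eta>0$, $P=P^\top\succ0$, a polynomial $\lambda(x,v)$, a
polynomial matrix $Y(x)$, and symmetric polynomial matrices $\Xi(x)$,
$\Theta(x)$, $\Gamma(r)$ such that
\begin{subequations}
\begin{align}
&\Gamma(r)=\sum_{j=0}^{L}C_jr^{2j},\quad C_j\succeq0,\quad
\sum_{j=0}^{L}C_j\succeq\varepsilon I,\label{eq:c1}\\
&\lambda(x,v)-\varepsilon,\quad\Theta(x)-\eta\Xi(x),\quad-\Mc(x,v)
\quad\text{are SOS},\label{eq:c2}
\end{align}
\end{subequations}
where
\[
\Mc:=\bmat{\Tp(\Phi^\top\zb J^\top)+\Theta+\lambda JJ^\top&\star&\star\\
(\zb^\top\Psi+D)^\top J^\top&-\Gamma(|v|)&\star\\
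\Phi&\Psi&-\lambda\Ab}.
\]
Suppose also that $b:=\hat Z^\top P^{-1}\Xi P^{-1}\hat Z$ is proper. Then
\eqref{eq:loop} with $k:=YP^{-1}\hat Z$ is ISS for each $\zeta^\top\in\Ib$.
This includes $\zeta^\top=[A_\star\ B_\star]$.
\end{theorem}

\begin{proof}
Let $V:=\hat Z^\top P^{-1}\hat Z$, which is proper by
Assumption~\ref{as:zhat}. Fix $\zeta^\top\in\Ib$, $x$ and $v$, and put
$z:=P^{-1}\hat Z$ and $g:=J^\top z$. Then $\nabla V=2g$ and
$\phi=\Phi z+\Psi v$. Collecting terms as before,
\begin{align*}
0\ge\Mc[(z,v,\Delta g)]
&=2g^\top\zb^\top\Phi z+\Theta[z]+\lambda|g|^2\\
&\quad+2g^\top(\zb^\top\Psi+D)v-\Gamma(|v|)[v]\\
&\quad+2g^\top\Delta^\top\phi-\lambda\Ab[\Delta g]\\
&=\langle\nabla V,F_\zeta\rangle+\Theta[z]-\Gamma(|v|)[v]+\lambda q_\zeta(g).
\end{align*}
Here $\lambda q_\zeta(g)\ge0$ and $\Theta[z]\ge\eta b(x)$ by \eqref{eq:c2}.
Moreover, $\Gamma(|v|)[v]\le\sigma(|v|)$ for
$\sigma(r):=\sum_j\|C_j\|r^{2j+2}$, which is of class $\Kinf$ by
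\eqref{eq:c1}. Thus \eqref{eq:dissip} holds with the proper function
$a:=\eta b$, and Lemmas~\ref{lem:iss} and~\ref{lem:inclusion} finish the proof.
\end{proof}

We add three comments on the two theorems.
\begin{enumerate}[label=\alph*)]
\item In both proofs, $V$, $a$ and $\sigma$ are independent of $\zeta$. By
\eqref{eq:dissip} and \eqref{eq:bounds}, $V$ is a common ISS-Lyapunov function
with comparison functions $\alo,\ahi,\alo,\sigma$, as requested in
\cite[Problems~3.6 and 3.7]{chen24}. The estimate \eqref{eq:estimate} is
uniform over $\Ib$.
\item The proof of Theorem~\ref{thm:convex} never divides by $\lambda$ and uses
only $\lambda\ge0$, which already follows from the last diagonal block of
$\Mc\preceq0$. The constraint that $\lambda-\varepsilon$ be SOS can therefore
be deleted from the convex programs.
\item Since $E$ and $D$ are arbitrary, actuator and process disturbances may
act together: take $E=[I_m\ 0]$ and $D=[0\ I_n]$.
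\end{enumerate}

\subsection{Model-based specialization}

Suppose that $\zeta^\top=[A_\star\ B_\star]$ is known. The program of
\cite[\S4.4]{chen24} has no multiplier $\lambda$, and replaces $\Mc$ by its
leading $2\times2$ blocks with $\zb=\zeta$, $\lambda=0$ and $(E,D)=(I_m,0)$.
Evaluating this matrix on $(z,v)$ gives
$\langle\nabla V,F_\zeta\rangle+\Theta[z]-\Gamma(|v|)[v]$. Under the same
hypotheses on $\hat Z$, $P$, $\Gamma$, $\Theta$ and $b$, ISS follows as in
Theorem~\ref{thm:convex}.

\section{Numerical illustration}\label{sec:example}

The following instance can be checked by hand. Let $n=m=1$, $Z(x)=x^3$,
$W(x)=1$ and $\delta=1/8$, with samples $(u_i,x_i,\dot x_i)$ equal to $(0,1,1)$
and $(1,0,1)$. For $\tau_0=\tau_1=4$, $\Ab=4I$ and $\Bb=-(4,4)$, we have
$M_0[(y,y',\xi)]=-4(y+\xi_1)^2-4(y+\xi_2)^2$. So \eqref{eq:lmi} holds, and
$\Ib$ is the disc $(A-1)^2+(B-1)^2\le1/4$. All its models are unstable in open
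loop.

For actuator disturbances, take $\hat Z=x$, $H=x^2$,
$P=\Gamma=\eta=\varepsilon=1$, $\Theta=\Xi=1+x^2$, $\lambda=2(1+x^2)$ and
$Y=-4(1+x^2)$. Then $b=x^2+x^4$ and
\begin{align*}
-\Mc[(z,v,\xi)]&=(v-z-\xi_2)^2+3(z+\xi_2)^2+z^2+8\xi_1^2+4\xi_2^2\\
&\quad+x^2\big((z-\xi_1)^2+2(z+2\xi_2)^2+7\xi_1^2\big).
\end{align*}
Theorem~\ref{thm:convex} applies with $k(x)=-4x-4x^3$ and $V(x)=x^2$. With
$\alo(r)=\ahi(r)=\sigma(r)=r^2$, estimate \eqref{eq:estimate} reads
$x(t)^2\le x(0)^2/(1+t)+\|v\|_\infty^2$ for every model in the disc.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab} lists what each proof uses. The main saving is in the central
step. In \cite{chen24}, a sequence of sufficient conditions removes the unknown
model, passes through an expression containing $1/\lambda$, and restores a
polynomial matrix. Here that sequence is replaced by one identity per program,
whose remainder is a multiple of the function $q_\zeta$ that defines the
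ellipsoid.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.41\linewidth}p{0.30\linewidth}@{}}
\toprule
Step&Proof in \cite{chen24}&Present proof\\
\midrule
$\mathcal I\subseteq\Ib$&cited from \cite{bisoffi21}&one evaluation\\[2pt]
Dissipation inequality&parametrization of $\Ib$, matrix Young inequality
\cite[Lemma~2]{chen23}, Schur complement&one evaluation per program\\[2pt]
Two disturbance types&argument run twice&one argument\\[2pt]
ISS estimate&cited from \cite{sontagwang95}, with
\cite[Lemma~4.3]{khalil02}&Lemma~\ref{lem:iss}, proved directly\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

As in \cite{chen24}, the conditions are sufficient, and nothing is asserted
about when the programs are feasible. The decay in \eqref{eq:estimate} is
chosen for brevity and is not sharp. In Section~\ref{sec:example}, for
instance, $a\ge V$ and the transient is in fact exponential.

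\section{Conclusion}\label{sec:conclusion}

For polynomial systems with known monomials and bounded noise in the data, the
four stabilization theorems of \cite{chen24} follow from three evaluations of
quadratic forms and one elementary estimate along solutions. It would be
interesting to see which other data-based programs, derived by eliminating the
uncertainty, can be verified by a single test vector.

\end{document}
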